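# On the Hardest Integral for Kernel Quadrature Rules

Claude

*Autonomous unpublished manuscript*

## Abstract

Eigenvalue lower bounds for kernel quadrature concern nodes that must serve all weight functions at once. We ask what remains of them when the nodes are chosen after the weight function. For general kernels, nothing remains. For the Laplace kernel and all Matérn kernels of smoothness $\nu<1$, we show that they hold in a stronger form. For every distribution on a ball, a single integral, taken over a level set of the leverage function, requires as many nodes as the degrees of freedom, up to a logarithm that cannot be removed. Nodes and weights are unrestricted, and the constants do not depend on the dimension $D$. For smoother Matérn kernels the bound loses at most a factor of order $D^{\lfloor\nu\rfloor}$, and a loss of order $D$ does occur as soon as $\nu\ge1$. We also characterize, up to logarithmic terms, the optimal error for each prescribed distribution when $\nu<1$. Finally, we show that training ReLU features on the sphere saves only an absolute constant factor over the unit ball of their kernel.

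## 1. Introduction

A kernel quadrature rule approximates $\int hg\,d\rho$ by $\sum_i\alpha_ih(x_i)$, uniformly over the functions $h$ in the unit ball of a reproducing kernel Hilbert space (RKHS). Bach (2017) identified this problem with a random feature expansion. He showed that a squared error of order $\lambda$ is reached with about $d(\lambda)$ nodes, where $d(\lambda)$ is the degrees of freedom, provided the nodes are drawn from an optimized density $q^\ast_\lambda$. He also gave a lower bound in terms of the eigenvalues of the integral operator.

That lower bound holds for any nodes, but it selects a difficult weight function $g$ once the nodes are known. In applications the order is reversed: the integral is given, and the nodes are designed for it. On the feature side of the equivalence, this is the difference between fixed and trained features. It leads to the question of this paper: *is there one integral that is as hard as all integrals together?*

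Our contributions are as follows:

- We prove in Section 3.1 that, for Matérn-type kernels, any good rule for one nonnegative weight function yields a low-dimensional subspace close to most of the feature vectors.

- We deduce in Section 3.2 a lower bound for a single explicit integral, valid for every distribution on a ball. For $\nu<1$ it matches the upper bound for all integrals, up to one logarithm and with dimension-free constants.

- We show in Section 3.3 that the logarithm is necessary, that $\nu=1$ is the exact threshold for dimension-free constants, and that the dependence on the dimension is optimal for $\nu<2$.

- In Section 4 we treat a prescribed integral, and trained ReLU features on the sphere.

## 2. Quadrature with Tailored Nodes

### 2.1 Errors and leverage scores

Let $k$ be a continuous positive definite kernel on $\mathcal X$ with $k(x,x)=1$ and separable RKHS $\mathcal F$, and let $d\rho$ be a probability measure. We write $k_x=k(\cdot,x)$. For $S=\{x_1,\dots,x_n\}\subset\mathcal X$ and $g\in L_2(d\rho)$, the error with optimal weights is
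$$
\mathrm{err}(S,g)=\min_{\alpha\in\mathbb R^n}\Big\|\int k_x\,g(x)\,d\rho(x)-\sum_{i=1}^n\alpha_ik_{x_i}\Big\|_{\mathcal F}.
$$
The weights may have any sign and size, and the nodes need not lie in the support of $d\rho$.

The covariance operator $\mathcal C=\int k_x\otimes k_x\,d\rho(x)$ has the same nonzero eigenvalues $\mu_1\ge\mu_2\ge\cdots$ as the integral operator. Let $m^\ast(\lambda)$ be the number of eigenvalues that are at least $\lambda$. The leverage function, the degrees of freedom and the optimized density are
$$
\ell_\lambda(x)=\langle k_x,(\mathcal C+\lambda I)^{-1}k_x\rangle_{\mathcal F},\qquad
d(\lambda)=\int\ell_\lambda\,d\rho=\sum_m\frac{\mu_m}{\mu_m+\lambda},\qquad
q_\lambda^\ast=\frac{\ell_\lambda}{d(\lambda)}.
$$
Our logarithmic term is
$$
\Theta(\lambda)=\log\big(2\|q^\ast_\lambda\|_{L_\infty(d\rho)}\big)\le\log\frac{2}{\lambda\,d(\lambda)}.
$$
It equals $\log2$ when $q^\ast_\lambda$ is constant.

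### 2.2 Two orders of quantifiers

We compare two numbers, where $g$ ranges over the unit ball of $L_2(d\rho)$:

- $N_{\rm all}(\lambda)$ is the least $n\ge1$ such that one set $S$ of at most $n$ nodes has $\mathrm{err}(S,g)^2\le\lambda$ for all $g$.
- $N_{\rm one}(\lambda)$ is the least $n\ge1$ such that each $g$ has its own set $S$ of at most $n$ nodes with $\mathrm{err}(S,g)^2\le\lambda$.

**Common nodes.** By duality, $\sup_g\mathrm{err}(S,g)$ is the largest $L_2(d\rho)$-norm of a function in the unit ball of $\mathcal F$ that vanishes on $S$. Its square is thus at least $\mu_{n+1}$. In the other direction we use Theorem 1 of Dolbeault, Krieg and Ullrich (2023). It gives an absolute integer $c_0$ such that, for every separable RKHS, every measure with $\int k(x,x)d\rho<\infty$ and every $n\ge1$,
$$
\inf_{|S|\le c_0n}\ \sup_{\|g\|_{L_2(d\rho)}\le1}\mathrm{err}(S,g)^2\le\frac1n\sum_{m>n}\mu_m. \tag{1}
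$$

**Tailored nodes.** The spectrum alone gives no lower bound on $N_{\rm one}$. Take the uniform measure on an infinite product of circles and $k(x,y)=\sum_ma_m\cos(x_m-y_m)$, for any probability vector $(a_m)$. The numbers $\int e^{ix_m}g\,d\rho$ lie in the unit disk, so each is the average of two unimodular numbers. Two nodes therefore give zero error, however slowly the eigenvalues decay.

### 2.3 Kernels

Except in Section 4.2, we take $\mathcal X=\mathbb R^D$ and
$$
k(x,y)=\int_0^\infty e^{-a\|x-y\|^2}w(a)\,da,\qquad K^{-1}a^{-1-\nu}\le w(a)\le Ka^{-1-\nu}\ \text{ for }a\ge1, \tag{2}
$$
where $w$ is a probability density and $\nu>0$. The Matérn kernel of smoothness $\nu$ corresponds to $w(a)\propto a^{-1-\nu}e^{-1/(4a)}$, and $\nu=1/2$ gives the Laplace kernel $e^{-\|x-y\|}$.

The only assumption on $d\rho$ is that it is supported in the centered ball of radius $R$. The letters $c,C$ denote positive constants that **depend only on $\nu$, $K$ and $R$**. The dimension enters through
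$$
J=\binom{D+1+r}{r},\qquad r=\lfloor\nu\rfloor .
$$
Thus $J=1$ for $\nu<1$, and $J=D+2$ for $1\le\nu<2$.

### 2.4 Related work

**Upper bounds.** Errors governed by the eigenvalues are obtained by leverage score sampling (Bach, 2017; Chatalic et al., 2023), volume sampling (Belhadji et al., 2020) and randomly pivoted Cholesky (Epperly and Moreno, 2023). Neumayer et al. (2026) obtain them with positive weights. These results do not say whether nodes designed for one integral could do much better.

**Bump functions.** Classical lower bounds for a single integral place disjoint bumps between the nodes; see Novak (1988), Hesse (2006) and Brandolini et al. (2019). They require a regular measure, and their constants depend on the dimension.

**Schur products.** The closest work is that of Vybíral (2020), Hinrichs et al. (2021, 2022) and Krieg and Vybíral (2023). They bound quadrature errors from below for kernels that are sums of squares, by comparing the trace and the Frobenius norm of a matrix of rank $n$. We borrow this idea in Lemma 6 and Proposition 5. To our knowledge, it has been matched with spectral upper bounds only for specific pairs $(k,d\rho)$, such as periodic kernels with the uniform measure. The new ingredient that handles arbitrary measures is Lemma 7.

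**Counting parameters.** Lower bounds for trained features usually rely on entropy or sign counting (Maiorov and Meir, 2000; Siegel and Xu, 2024). Applied to the unit ball of $\mathcal F$, a direct count loses the number of parameters per feature and ignores the eigenvalues below $\lambda$.

## 3. Theoretical Analysis

All proofs are in Appendix A.

### 3.1 From a quadrature rule to a subspace

**Proposition 1 (Good rules give good subspaces).** *Let $S$ be a set of $n\ge1$ nodes and $t\in(0,1]$. There is a subspace $V\subset\mathcal F$ of dimension at most $Jn$ such that, for every nonnegative $g\in L_2(d\rho)$,*
$$
\int_{\{x\,:\,\mathrm{dist}(k_x,V)^2>t\}}g\,d\rho\ \le\ C\sqrt{\frac nt}\ \mathrm{err}(S,g).
$$

If the feature vectors are within $\sqrt t$ of an $n$-dimensional subspace, then Monte Carlo integration of the residual has error $\sqrt{t/n}$. Proposition 1 is a converse: an error much smaller than $\sqrt{t/n}$ is possible only if such a subspace exists for most of the mass.

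**Sketch of proof.** We choose $b\asymp t^{-1/\nu}$ and consider the squared interpolation error $p_b(x)$ for the Gaussian components of $k$ with $a\asymp b$. This function is nonnegative and vanishes at the nodes. Moreover, $1-p_b$ is a quadratic form of rank $n$ in the features. An accurate rule therefore forces $p_b(x)$ to be below a fixed constant for most $x$.

We then show that constant accuracy at scale $b$ implies accuracy $(a/b)^{r+1}$ at all scales $a\le b/2$ simultaneously, once derivatives of order $r$ at the nodes are allowed. Integrating against $w$ gives $b^{-\nu}$.

### 3.2 Lower bound

**Proposition 2 (The hardest integral).**

*(a) For every $\lambda>0$ there is a set $E=\{\ell_\lambda\ge s\}$ such that the weight function $g=\rho(E)^{-1/2}1_E$ satisfies*
$$
\mathrm{err}(S,g)^2\ \ge\ c\,\frac{\lambda\,d(\lambda)}{n\,\Theta(\lambda)}\qquad\text{whenever}\quad 1\le n=|S|\le\frac{d(\lambda)}{8J\,\Theta(\lambda)} .
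$$

*(b) For $0<\lambda\le\mu_1$,*
$$
c\,\frac{d(\lambda/J)}{J\,\Theta(\lambda/J)}\ \le\ N_{\rm one}(\lambda)\ \le\ N_{\rm all}(\lambda)\ \le\ C\,d(\lambda).
$$
*In particular, if $\nu<1$, both numbers lie between $c\,d(\lambda)/\Theta(\lambda)$ and $C\,d(\lambda)$, in every dimension.*

We add several comments.

- **Comparison with the eigenvalue bound.** For $\nu<1$, this strengthens Proposition 3 of Bach (2017) in three ways. The nodes may depend on $g$, the weights are unconstrained, and $m^\ast(\lambda)$ is replaced by $d(\lambda)\ge m^\ast(\lambda)/2$. Sampling from $q^\ast_\lambda$ is thus optimal up to logarithmic terms for each distribution, even against tailored nodes, with no assumption on the decay of the eigenvalues.

- **Symmetric distributions.** If $q^\ast_\lambda$ is constant, then $g=1$ and no logarithm appears.

- **Smooth kernels with a density.** For a Matérn kernel and a bounded density, $\mu_m$ is asymptotically proportional to $m^{-1-2\nu/D}$ (Widom, 1963). Hence $d(\lambda/J)/(J\,d(\lambda))\to J^{-2\nu/(D+2\nu)}$ as $\lambda\to0$. This limit is bounded below independently of $D$, so the factor $J$ then costs only a constant.

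- **Dot-product kernels.** On the unit sphere, (2) equals $\sum_jb_j(x^\top y)^j$ with $b_j=\int e^{-2a}\frac{(2a)^j}{j!}w(a)\,da\asymp(1+j)^{-1-\nu}$. Any kernel with coefficients of this order has an equivalent norm, hence equivalent errors and leverage scores, and inherits (b). This covers the two-layer neural tangent kernel with biases, for which $\nu=1/2$ (see also Chen and Xu, 2021).

- **Dependence on $R$.** Some dependence is needed. For $M$ equal atoms far apart and $\lambda=\mu_1$, we have $d(\lambda)\approx M/2$, yet the zero rule is accurate enough.

### 3.3 Sharpness

**Proposition 3 (The logarithm and the threshold).** *Let $M\ge1$.*

*(a) For the Laplace kernel on $\mathbb R$, there are arbitrarily small $\lambda$ and measures on $[0,1]$ such that*
$$
N_{\rm all}(\lambda)\le M\qquad\text{and}\qquad d(\lambda)\ge\frac M{33}\log\frac2\lambda\ge\frac M{33}\,\Theta(\lambda).
$$

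*(b) If $\nu\ge1$ and $D\ge3$, there are $\lambda>0$ and a measure on the unit ball, with constant leverage functions, such that*
$$
N_{\rm one}(\lambda)\le2M,\qquad N_{\rm all}(\lambda)\ge(D-2)M,\qquad d(\lambda)\ge(D-2)M/2 .
$$

Part (a) shows that $\Theta$ cannot be removed from Proposition 2. Part (b) shows that a dimension-free version holds exactly when $\nu<1$, and that $J\asymp D$ is the right order for $1\le\nu<2$.

The reason for the threshold is that, with a smooth kernel, two nearby nodes measure a derivative in a direction that can be adapted to $g$. Common nodes have to measure the whole gradient.

## 4. Extensions

### 4.1 A prescribed integral

Proposition 1 also applies to the integral one is actually given. Let
$$
\varepsilon_n=\inf_{|S|\le n}\mathrm{err}(S,1),\qquad W_n=\inf_{\dim V\le n}\int\mathrm{dist}(k_x,V)\,d\rho(x).
$$
The first quantity is the smallest maximum mean discrepancy between $d\rho$ and a signed measure with $n$ atoms. The second is the error of kernel principal component analysis with unsquared distances.

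**Proposition 4 (Optimal error for each distribution).** *If $\varepsilon_n>0$ and $L=\lceil\log_2(2/\varepsilon_n)\rceil$, then*
$$
\varepsilon_n\ge c\,\frac{W_{JLn}}{L\sqrt n}\qquad\text{and}\qquad\varepsilon_{c_0n}\le\sqrt2\,\frac{W_n}{\sqrt n}.
$$

The upper bound follows from (1) by a change of measure. The principle that integration gains a factor $n^{-1/2}$ over average approximation goes back to Wasilkowski (1994). The lower bound says that, for $\nu<1$, no distribution gains more, up to logarithmic terms.

### 4.2 Trained ReLU features

Let $d\rho$ be uniform on the sphere $\mathbb S^D\subset\mathbb R^{D+1}$ with $D\ge2$. Consider the features $\varphi(v,x)=\sqrt{2(D+1)}\,(v^\top x)_+$ with $v\sim d\rho$, which define the arc-cosine kernel $k$ (Cho and Saul, 2009).

The unit ball of $\mathcal F$ consists of the functions $f=\int\varphi(v,\cdot)g(v)\,d\rho(v)$ with $\|g\|_{L_2(d\rho)}\le1$. Since $\varphi$ is symmetric, the $L_2(d\rho)$-distance from $f$ to the span of the neurons indexed by $S$ is exactly $\mathrm{err}(S,g)$. Thus $N_{\rm one}$ counts trained neurons and $N_{\rm all}$ counts fixed ones.

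Let $H_L$ be the dimension of the polynomials of degree at most $L$ on the sphere. Given $n\ge1$, define $L\ge1$ by $H_{L-1}\le n<H_L$, and set $\Lambda=L(L+D-1)/D$.

**Proposition 5 (Training saves a constant factor).** *There are absolute constants $c,C>0$ such that, for all $n\ge1$ and $D\ge2$,*
$$
\inf_{|S|\le Cn}\ \sup_{\|g\|_{L_2(d\rho)}\le1}\mathrm{err}(S,g)^2\ <\ \frac{c}{n\Lambda^{3/2}}\ \le\ \inf_{|S|\le n}\mathrm{err}(S,1)^2 .
$$
*Consequently, $N_{\rm all}(\lambda)\le C\,N_{\rm one}(\lambda)$ for all $\lambda>0$.*

A trained neuron has $D$ more free parameters than a fixed one, but over this function class they are worth only a constant. The hard target is a multiple of the Euclidean norm. For fixed $D$, its rate $n^{-1/2-3/(2D)}$ is familiar from the approximation of the ball by zonotopes (Bourgain et al., 1989). Here the weights are signed and the constants are uniform in $n$ and $D$.

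## 5. Conclusion

For Matérn-type kernels with $\nu<1$, the optimized density identifies an integral that is nearly as hard as the recovery of the whole function, whatever the distribution and the dimension. From $\nu=1$ on, tailoring the nodes can save a factor proportional to the dimension.

Three questions are left open. We do not know the optimal power of $D$ for $\nu\ge2$. The Gaussian kernel is not covered by (2). Finally, the logarithm is necessary when $N_{\rm one}$ is compared with $d(\lambda)$, but we do not know whether it is necessary in the comparison with $N_{\rm all}$.

## Appendix A. Proofs

### A.1 Proof of Proposition 1

The Gaussian kernel $\kappa_a(x,y)=e^{-a\|x-y\|^2}$ has the feature map
$$
\phi_a(x)=e^{-a\|x\|^2}\Big(\sqrt{(2a)^j/j!}\ x^{\otimes j}\Big)_{j\ge0}\ \in\ \mathcal G=\bigoplus_{j\ge0}(\mathbb R^D)^{\otimes j}.
$$
For a compactly supported distribution $\zeta$, let $\|\zeta\|_a=\|\zeta(\phi_a)\|_{\mathcal G}$. Then $\|\zeta\|_a^2=(\zeta\otimes\zeta)(\kappa_a)$, so this norm is translation invariant. For $b>0$, define
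$$
p_b(x)=\min_{\beta\in\mathbb R^n}\ \frac1{2b}\int_b^{3b}\Big\|\delta_x-\sum_i\beta_i\delta_{x_i}\Big\|_a^2\,da .
$$

**Lemma 6.** *For $b\ge2$ and $g\ge0$, we have $\int p_b\,g\,d\rho\le C\sqrt{n\,b^\nu}\ \mathrm{err}(S,g)$.*

*Proof.* Let $\xi=g\,d\rho-\sum_i\alpha_i\delta_{x_i}$ with the optimal weights, so that
$$
\mathrm{err}(S,g)^2=\int\|\xi\|_a^2\,w(a)\,da .
$$
Since $w\ge c$ on $[1,2]$, there is $a_0\in[1,2]$ with $\|\xi\|_{a_0}\le C\,\mathrm{err}(S,g)$. Put $f_0(x)=e^{-a_0\|x\|^2}=\langle\phi_{a_0}(0),\phi_{a_0}(x)\rangle$.

Let $\psi$ be a feature map of $\bar\kappa=\frac1{2b}\int_b^{3b}\kappa_a\,da$, and let $\Pi$ be the orthogonal projector onto the span of the $\psi(x_i)$. Then $p_b(x)=1-\langle\Pi,\psi(x)\otimes\psi(x)\rangle$, and $\Pi$ has Hilbert–Schmidt norm at most $\sqrt n$. As $p_b$ vanishes at the nodes,
$$
\begin{aligned}
\int f_0\,p_b\,g\,d\rho=\int f_0\,p_b\,d\xi
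&=\int f_0\,d\xi-\Big\langle\phi_{a_0}(0)\otimes\Pi,\ \int\phi_{a_0}\otimes\psi\otimes\psi\,d\xi\Big\rangle\\
&\le\|\xi\|_{a_0}+\sqrt n\,\Big(\iint\kappa_{a_0}\,\bar\kappa^2\,d\xi\,d\xi\Big)^{1/2}.
\end{aligned}
$$
The pointwise product $\kappa_{a_0}\bar\kappa^2$ is the average of $\kappa_a$ over $a=a_0+a'+a''$, where $a',a''$ are independent and uniform on $[b,3b]$. The density of $a$ is at most $1/(2b)$ and is supported in $[2b,7b]$. By (2) it is at most $Cb^\nu w(a)$, so the double integral is at most $Cb^\nu\,\mathrm{err}(S,g)^2$. Finally, $f_0\ge e^{-2R^2}$ on the support of $d\rho$. ∎

**Lemma 7.** *Let $r\ge0$ be an integer. If $p_b(x)\le1/16$, there are real numbers $\beta_{il\gamma}$ such that, for all $0<a\le b/2$,*
$$
\Big\|\phi_a(x)-\sum_{i=1}^n\ \sum_{l+|\gamma|\le r}\beta_{il\gamma}\,a^l\,\partial^\gamma\phi_a(x_i)\Big\|_{\mathcal G}^2\le C_r\Big(\frac ab\Big)^{r+1},
$$
*where $C_r$ depends only on $r$.*

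*Proof.* By translation and dilation we may assume $x=0$ and $b=1$. In this proof, constants depend only on $r$.

*Generating functions.* For a homogeneous polynomial $P(z)=\langle A,z^{\otimes j}\rangle$ with $A$ a symmetric tensor, let $|P|$ be the Euclidean norm of $A$. Symmetrization is an orthogonal projection, so $|PP'|\le|P||P'|$. For a power series $F$ with homogeneous parts $F_j$, put
$$
\|F\|_{[a]}^2=\sum_{j\ge0}(2a)^j\,j!\,|F_j|^2 ,
$$
which increases with $a$. The definition of $\phi_a$ gives
$$
\|\zeta\|_a=\|F\|_{[a]}\qquad\text{for}\quad F(z)=\zeta\big(y\mapsto e^{-a\|y\|^2+z^\top y}\big). \tag{3}
$$
By hypothesis there is $\beta\in\mathbb R^n$ such that $U(a,z)=1-\sum_i\beta_ie^{-a\|x_i\|^2+z^\top x_i}$ satisfies $\int_1^3\|U(a,\cdot)\|_{[a]}^2\,da\le1/8$.

*Smoothing in $a$.* Fix a smooth function $\chi$ with compact support in $(1,2)$ such that $\int\chi=1$ and $\int\chi^2\le2$. For $a\in[0,1]$, let
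$$
G(a,z)=1-\int U(a+s,z)\,\chi(s)\,ds=\sum_i\tilde\beta_i\,e^{-a\|x_i\|^2+z^\top x_i},
$$
where $\tilde\beta_i=\beta_i\int e^{-s\|x_i\|^2}\chi(s)\,ds$. Since $a+s\in[1,3]$, the Cauchy–Schwarz inequality gives $\|1-G(a,\cdot)\|_{[1]}\le1/2$. In particular $G(0,0)\ge1/2$. Derivatives in $a$ can be moved onto $\chi$ by integration by parts, so the homogeneous parts of $G$ in $z$ satisfy
$$
|\partial_a^lG_j(a)|\le C\,(2^jj!)^{-1/2}\qquad(j\ge0,\quad 0\le l\le r+1,\quad 0\le a\le1). \tag{4}
$$

*Division.* Let $T$ and $Q$ be the Taylor polynomials of $G$ and $1/G$ at $(0,0)$, of total degree $r$ in $(a,z)$. Then $Q$ is the truncation to degree $r$ of
$$
G(0,0)^{-1}\sum_{m=0}^r\big(1-T/G(0,0)\big)^m .
$$
Give a polynomial $\sum_{l,j}a^lP_{lj}(z)$, with $P_{lj}$ homogeneous of degree $j$, the norm $\sum_{l,j}|P_{lj}|$. This norm is submultiplicative and does not increase under truncation. By (4), $T$ has norm at most $C$, and hence so does $Q$.

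Let $Z=1-QG$, with homogeneous parts $Z_j(a)$ in $z$.

- For $j\le r$, the derivatives of $Z_j$ of order at most $r-j$ vanish at $a=0$, and the next one is bounded on $[0,1]$ by (4). Thus $|Z_j(a)|\le Ca^{r+1-j}$.
- For $j>r$, we have $|Z_j(a)|\le C\sum_{m=0}^r|G_{j-m}(a)|$, so (4) gives $2^jj!\,|Z_j(a)|^2\le Cj^r$.

For $a\le1/2$ it follows that
$$
\|Z(a,\cdot)\|_{[a]}^2\le C\sum_{j\le r}a^{2r+2-j}+C\sum_{j>r}j^ra^j\le Ca^{r+1}.
$$

*Return to the nodes.* Define the distribution
$$
\zeta_a(f)=\sum_i\tilde\beta_i\,e^{-a\|x_i\|^2}\Big[Q(a,\nabla_y)\big(e^{a\|y\|^2}f(y)\big)\Big]_{y=x_i}.
$$
Its generating function in (3) is $QG$, so $\|\delta_0-\zeta_a\|_a^2\le Ca^{r+1}$. The function $e^{-a\|y\|^2}\partial^\gamma e^{a\|y\|^2}$ is a polynomial of degree at most $|\gamma|$ in $a$. By the Leibniz rule, $\zeta_a(f)$ is therefore a combination of the terms $a^l\partial^\gamma f(x_i)$ with $l+|\gamma|\le r$, whose coefficients do not depend on $a$ or $f$. ∎

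**End of the proof.** Identify $\mathcal F$ with a closed subspace of $\mathcal H=L_2(w(a)\,da;\mathcal G)$ through $k_x\mapsto(a\mapsto\phi_a(x))$. For $b\ge2$, let $V_0\subset\mathcal H$ be spanned by the bounded functions
$$
a\mapsto1_{a\le b/2}\ a^l\,\partial^\gamma\phi_a(x_i),\qquad i\le n,\quad l+|\gamma|\le r=\lfloor\nu\rfloor .
$$
There are $Jn$ of them. Let $V$ be the orthogonal projection of $V_0$ onto $\mathcal F$, so that $\mathrm{dist}(k_x,V)\le\mathrm{dist}(k_x,V_0)$.

If $p_b(x)\le1/16$, then Lemma 7, Eq. (2) and $r+1>\nu$ give
$$
\mathrm{dist}(k_x,V)^2\le C_r\int_0^{b/2}\Big(\frac ab\Big)^{r+1}w(a)\,da+\int_{b/2}^\infty w(a)\,da\le C_1b^{-\nu},
$$
where we may take $C_1\ge2^\nu$. Choose $b=(C_1/t)^{1/\nu}\ge2$. The set where $\mathrm{dist}(k_x,V)^2>t$ is then contained in $\{p_b>1/16\}$. Markov's inequality and Lemma 6 complete the proof. ∎

### A.2 Proof of Proposition 2

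**Choice of the level.** Write $d=d(\lambda)$ and $\bar\ell=\|\ell_\lambda\|_{L_\infty(d\rho)}\le1/\lambda$. We have
$$
d\le\frac d2+\int_{d/2}^{\bar\ell}\rho(\ell_\lambda\ge s)\,ds,\qquad\int_{d/2}^{\bar\ell}\frac{ds}s=\Theta(\lambda).
$$
Hence there is $s\in[d/2,\bar\ell]$ such that $E=\{\ell_\lambda\ge s\}$ satisfies $s\,\rho(E)\ge d/(2\Theta(\lambda))$. The assumption on $n$ then implies $Jn\le s\rho(E)/4$.

**Part (a).** Apply Proposition 1 with $t=\lambda s/2$ to obtain $V$. Let $B=\lambda^{1/2}(\mathcal C+\lambda I)^{-1/2}$, and let $\Pi$ be the orthogonal projector onto $BV$. Since $B$ is a contraction,
$$
\mathrm{dist}(k_x,V)^2\ge\mathrm{dist}(Bk_x,BV)^2=\lambda\,\ell_\lambda(x)-\|\Pi Bk_x\|^2 .
$$
Since $B\mathcal CB\preccurlyeq\lambda I$,
$$
\int\|\Pi Bk_x\|^2\,d\rho(x)=\mathrm{tr}(\Pi B\mathcal CB)\le\lambda Jn .
$$
A point $x\in E$ with $\mathrm{dist}(k_x,V)^2\le t$ has $\|\Pi Bk_x\|^2\ge\lambda s/2$. Such points have measure at most $2Jn/s\le\rho(E)/2$. Proposition 1 therefore gives
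$$
\frac{\sqrt{\rho(E)}}2\le C\sqrt{\frac{2n}{\lambda s}}\ \mathrm{err}(S,g).
$$
Thus $\mathrm{err}(S,g)^2\ge c\lambda\,s\rho(E)/n$, which proves (a).

**Part (b).** Apply (a) at $\lambda'=\lambda/J$, and suppose that $n$ nodes reach squared error $\lambda$ for the resulting $g$. Either $n>d(\lambda')/(8J\Theta(\lambda'))$, or $\lambda\ge c\lambda'd(\lambda')/(n\Theta(\lambda'))$. Both cases give the lower bound.

For the upper bound, $\lambda\le\mu_1$ implies $d(\lambda)\ge1/2$, so $n=\lceil4d(\lambda)\rceil\le6d(\lambda)$. Since $m^\ast(\lambda)\le2d(\lambda)\le n$, we have $\mu_m\le2\lambda\mu_m/(\mu_m+\lambda)$ for $m>n$. The right side of (1) is then at most $\lambda/2$. ∎

### A.3 Proof of Proposition 3

**Part (a).** Here $\|h\|_{\mathcal F}^2=\frac12\int_{\mathbb R}(h^2+h'^2)$. Let $\epsilon$ be small and $\eta=\epsilon/(1-\epsilon)$. Let $d\rho$ be the law of $(j+y)/M$, where $j$ is uniform on $\{0,\dots,M-1\}$ and $y$ is independent with density $\eta y^{-2}$ on $[\epsilon,1]$. Take the nodes $j/M$.

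If $h$ vanishes at the nodes, Hardy's inequality on each interval gives
$$
\int h^2\,d\rho\le\frac{4\eta}{M^2}\int h'^2\le\lambda\|h\|_{\mathcal F}^2,\qquad\lambda=\frac{8\eta}{M^2}.
$$
Hence $N_{\rm all}(\lambda)\le M$. Moreover, the compression $\mathcal C_0$ of $\mathcal C$ to these functions has norm at most $\lambda$. Its eigenvalues are dominated by those of $\mathcal C$, so $d(\lambda)\ge\mathrm{tr}\,\mathcal C_0/(2\lambda)$.

This trace is the integral against $d\rho$ of $\sup_hh(x)^2/\|h\|_{\mathcal F}^2$, over the same functions $h$. For $x=(j+y)/M$ with $y\le1/2$, a tent function of half-width $y/M$ shows that the supremum is at least $y/(2M)$. Therefore
$$
d(\lambda)\ge\frac1{2\lambda}\cdot\frac\eta{2M}\log\frac1{2\epsilon}=\frac M{32}\log\frac1{2\epsilon}.
$$
For small $\epsilon$, this exceeds both $1$ and $\frac M{33}\log\frac2\lambda$. The bound $d(\lambda)\ge1$ gives $\Theta(\lambda)\le\log\frac2\lambda$.

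**Part (b).** Let $z_1,\dots,z_M$ be equally spaced on the circle of radius $1/2$ in $\mathbb R^2$. Let $d\rho$ be the law of $(z,\delta\theta)$, where $z$ is uniform on these points, $\theta$ is independent and uniform on the unit sphere of $\mathbb R^{D-2}$, and $\delta\le1/2$. A group of isometries preserving $d\rho$ acts transitively on the support, so the leverage functions are constant there.

Expanding $e^{2a\delta^2\theta^\top\theta'}$ in (2) writes $k$ on the support as a sum of three positive definite kernels,
$$
k=k^{(0)}(z,z')+k^{(1)}(z,z')\,\theta^\top\theta'+k^{(2)} .
$$
The diagonal of $k^{(2)}$ is at most $\epsilon_2=\int\min\{1,(2a\delta^2)^2\}\,w(a)\,da$.

Let $\sigma>0$ be the smallest eigenvalue of the matrix $(\kappa_1(z_i,z_j))$. By Schur's product theorem, $(\kappa_a(z_i,z_j))\succcurlyeq\sigma I$ for $a\ge1$. Hence
$$
\big(k^{(1)}(z_i,z_j)\big)\succcurlyeq\sigma\epsilon_1I,\qquad\epsilon_1=\int_1^\infty2a\delta^2e^{-2a\delta^2}w(a)\,da,
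$$
and so $\mu_{M(D-2)}\ge\sigma\epsilon_1/(M(D-2))$.

If $\nu>1$, then $\epsilon_1\ge c\delta^2$ and $\epsilon_2=o(\delta^2)$ as $\delta\to0$. If $\nu=1$, then $\epsilon_1\ge c\delta^2\log(1/\delta)$ and $\epsilon_2=O(\delta^2)$. In both cases $\lambda=4\epsilon_2<\mu_{M(D-2)}$ for small $\delta$. This gives the bounds on $N_{\rm all}(\lambda)$ and $d(\lambda)$.

Now fix $g$ in the unit ball. Let $m_i$ and $v_i$ be the integrals of $g$ and $g\theta$ against $d\rho$ over the $i$-th small sphere. Place weights $(m_i\pm\|v_i\|)/2$ at the two nodes $(z_i,\pm\delta v_i/\|v_i\|)$, using any direction if $v_i=0$.

This rule is exact for the first two kernels. Its two weights on the $i$-th sphere have total absolute value $\max\{|m_i|,\|v_i\|\}$, so the error measure has total variation at most $2\int|g|\,d\rho\le2$. The squared error is thus at most $4\epsilon_2=\lambda$. ∎

### A.4 Proof of Proposition 4

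For the lower bound, take $n$ nodes with error at most $2\varepsilon_n$. Let $V$ be the sum of the subspaces given by Proposition 1 for $t=4^{-l}$, $l=1,\dots,L$. The function $u(x)=\mathrm{dist}(k_x,V)\le1$ satisfies
$$
u\le2^{-L}+\sum_{l=1}^L2^{-l}\,1_{\{u>2^{-l}\}} .
$$
Integrating gives $W_{JLn}\le\varepsilon_n+CL\sqrt n\,\varepsilon_n$.

For the upper bound, let $W>W_n$. Choose $V$ of dimension at most $n$ such that $u(x)=\mathrm{dist}(k_x,V)$ has $\int u\,d\rho\le W$. Put $g=u+W$ and $d\rho'=d\rho/g$. Then $g\,d\rho'=d\rho$ and $\|g\|_{L_2(d\rho')}^2\le2W$. The eigenvalues for $d\rho'$ beyond the $n$-th have sum at most $\int u^2d\rho'\le W$. Eq. (1) gives $\varepsilon_{c_0n}^2\le2W^2/n$. ∎

### A.5 Proof of Proposition 5

All constants in this proof are absolute. With $u=x^\top y$,
$$
k=\frac{\sqrt{1-u^2}+u(\pi-\arccos u)}\pi=\frac1\pi+\frac u2+\sum_{j\ge1}b_ju^{2j},\qquad b_j\asymp j^{-5/2},
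$$
as follows from $k''(u)=1/(\pi\sqrt{1-u^2})$.

**A moment bound.** Let $m_j=\iint u^{2j}\,d\rho\,d\rho=\prod_{l=0}^{j-1}\frac{2l+1}{2l+1+D}$, which decreases with $j$. We claim that $m_j\le1/(16n)$ for $j\ge A\Lambda$, where $A$ is a large constant. First,
$$
\frac1{m_j}\ge\prod_{l=1}^j\Big(1+\frac D{2l}\Big)\ge\max\Big\{\Big(1+\frac D{2j}\Big)^j,\ \Big(1+\frac jD\Big)^{D/2}\Big\}.
$$
The second bound uses $\log(1+\frac D{2l})\ge\frac{D/2}{l+D/2}$ and $D\ge2$.

Put $p=\min(L,D)$ and $\theta=\max(L,D)/p$. Then $n<H_L\le2\binom{L+D}{D}\le2(2e\theta)^p$, so it suffices to show $1/m_j\ge(64e\theta)^p$. Note that $\Lambda\ge\max\{L,L^2/D\}$.

- If $L\ge D$, the second bound gives $(A\theta^2)^{D/2}$, which suffices.
- If $L<D$ and $\theta\ge1024e$, the first bound at $j=2L$ gives $(\theta^2/16)^L$, which suffices.
- If $L<D$ and $\theta<1024e$, the second bound gives $(1+A/\theta)^{\theta L/2}\ge A^{L/2}$, which suffices for large $A$.

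**Lower bound.** Let $\xi=d\rho-\sum_i\alpha_i\delta_{v_i}$ and $s=\sum_i\alpha_i$. Each term in the series for $k$ contributes nonnegatively to $\iint k\,d\xi\,d\xi$. If $s<1/2$, the constant term alone contributes at least $1/(4\pi)$.

Otherwise, view $\sum_i\alpha_i\,v_i^{\otimes j}\otimes v_i^{\otimes j}$ as a symmetric matrix. It has trace $s$ and rank at most $n$, hence Frobenius norm at least $1/(2\sqrt n)$. The corresponding matrix for $d\rho$ has norm $\sqrt{m_j}\le1/(4\sqrt n)$ when $j\ge A\Lambda$. Thus $\iint u^{2j}d\xi\,d\xi\ge1/(16n)$ for these $j$, and
$$
\iint k\,d\xi\,d\xi\ge\frac1{16n}\sum_{j\ge A\Lambda}b_j\ge\frac c{n\Lambda^{3/2}} .
$$

**Upper bound.** Write $u^j=\sum_i\tau_{ji}P_i(u)$, where the $P_i$ are the Gegenbauer polynomials normalized by $P_i(1)=1$. The number $\tau_{ji}\ge0$ is the trace of the kernel $u^j$ on the harmonics of degree $i$, and $\sum_i\tau_{ji}=1$.

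The zonal Laplacian $(1-u^2)\partial_u^2-Du\,\partial_u$ has eigenvalue $-i(i+D-1)$ on $P_i$. Applying it twice and setting $u=1$ gives
$$
\sum_i\tau_{ji}\,i^2(i+D-1)^2=jD(jD+2j-2)\le2j^2D^2 .
$$
By Markov's inequality, $\sum_{i\ge L}\tau_{ji}\le\min\{1,2j^2/\Lambda^2\}$. Since $n\ge H_{L-1}$,
$$
\sum_{m>n}\mu_m\le C\sum_{j\ge1}j^{-5/2}\min\{1,j^2/\Lambda^2\}\le C\Lambda^{-3/2}.
$$
Applying (1) with a sufficiently large constant multiple of $n$ gives the first inequality of the proposition.

Finally, if $n=N_{\rm one}(\lambda)$, the lower bound gives $\lambda\ge c/(n\Lambda^{3/2})$, and so $N_{\rm all}(\lambda)\le Cn$. ∎
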